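# Logarithmically Many Agents Suffice to Escape Shared Saddle-Points in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order guarantees for federated averaging rely on gradient noise in every direction and treat the drift caused by local updates as an error. At a saddle-point that is stationary for every agent, the sampling noise vanishes, and random participation can make the point attracting. We ask how many agents per round are needed to leave such a point as fast as under full participation. Let $\mu$ be the step-size, $\delta$ the smoothness constant and $-\tau$ the negative curvature. With one exact local step, the answer is of order $\mu\delta^2/\tau$. With two or more, and step-sizes drawn at random once, we show that it is of order $\log(\mu\delta^2/\tau)$. The upper bound holds in every dimension, with no spectral gap or commutativity condition. The logarithm is necessary. So is the randomization: step-sizes fixed in advance require polynomially many agents, already in dimension two.

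## 1. Introduction

In federated learning, $K\ge2$ agents with risks $J_k$ cooperate through a server to minimize

$$J(w)\triangleq\sum_{k=1}^Kp_kJ_k(w),\qquad w\in\mathbb R^M,\tag{1}$$

where the positive weights $p_k$ sum to one. Federated averaging (FedAvg) [2] samples $L$ agents in each round, lets each take several local gradient steps, and averages the results. Vlaski, Rizk and Sayed [1] give a second-order guarantee for this scheme. They write a round as a gradient step with two perturbations: a zero-mean noise, assumed present in every direction, and a drift due to the local steps. The noise drives the escape from saddle-points, while a small step-size keeps the drift negligible.

At the saddle-point of their own benchmark, however, every sample gradient vanishes, so there is no noise unless it is injected. We call such a saddle-point *shared*. Near it, random participation acts multiplicatively and can pull the iterates in. This raises a question about the two perturbations. *How many agents per round are needed to leave a shared saddle-point as fast as under full participation, and does the drift change that number?*

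We show that the drift reduces the number exponentially. Let $\chi$ be the ratio $\mu\delta^2/\tau$, which is large for flat saddle-points. The table gives the worst-case number of agents needed to attain half of the full-participation escape rate with constant probability. It assumes exact gradients, constant $\mu\delta$ and $K\ge2L$.

| Local steps | Step-sizes | Agents per round | Theorems |
|---|---|---|---|
| one | random | $\Theta(\chi)$ | 1, 2(b) |
| any number | fixed in advance | at least a power of $\chi$ | 3 |
| two or more | random | $\Theta(\log\chi)$ | 1, 2(a) |

### 1.1. Related Works

Later second-order guarantees for federated methods improve on the communication cost of [1], but use injected perturbations [3, 4]. Qiu, Ma, Milzarek and Zhang [5] recently removed the noise condition for a broad class of stochastic recursions, with step-sizes that tend to zero.

With constant step-sizes, shared saddle-points can attract stochastic gradient descent [6, 7]. The closest work is that of Ziyin, Li, Galanti and Ueda [6], who reduce the linearized problem to the sign of a Lyapunov exponent and evaluate it for rank-one dynamics. To leading order, their escape criterion corresponds to $L\gtrsim\chi$. Chemnitz and Engel [8] relate the same exponent to nonlinear stability at interpolating minima. To our knowledge, no earlier result guarantees escape from general shared saddle-points with $L\ll\chi$ and no injected noise.

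The mean FedAvg map on quadratics is well known [9], as is its instability for the two costs $\pm w^2$ [10]. The bias of random reshuffling can also aid escape, provided the sample gradients do not vanish [11]. The difficulty here is to control typical products of non-commuting matrices, which can grow much more slowly than their mean. We use the subharmonicity method of Herman [12], with the server step-size as the complex variable; see [13] for a related use of complex interpolation. The exact cancellation behind Theorem 3 is in the spirit of Kifer's discontinuity example [14].

## 2. Algorithm Formulation

### 2.1. Federated Averaging with a Server Step-Size

In round $i$, the server draws a set $\mathcal N_i$ of $L$ agents, uniformly and independently of the past. Each of them sets $w_{k,0}=w_{i-1}$ and takes $E_k$ steps with a gradient approximation $\widehat{\nabla J}{}_k^e$, after which the server aggregates:

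$$w_{k,e}=w_{k,e-1}-\mu K\frac{p_k}{E_k}\widehat{\nabla J}{}_k^e(w_{k,e-1}),\tag{2}$$

$$w_i=w_{i-1}+\frac\eta L\sum_{k\in\mathcal N_i}(w_{k,E_k}-w_{i-1}).\tag{3}$$

Here $\eta$ is the usual server step-size [15], and $\eta=1$ gives the algorithm of [1]. Both step-sizes are constant during a run and satisfy

$$(\mu,\eta)\in\mathcal B\triangleq[\mu_0/2,\mu_0]\times[1/2,3/2],\qquad\mu_0\delta\le1/4.$$

We write $E_{\min}$ and $E_{\max}$ for the extreme values of $E_k$. Participation enters through the variance factor for sampling without replacement,

$$\theta\triangleq\frac{K-L}{L(K-1)}\le\frac1L.$$

### 2.2. Shared Saddle-Points

**Example 1 (Networks at the Origin).** The benchmark of [1] is a regularized logistic loss whose predictor is a product of two layers. The gradient with respect to either layer vanishes when both are zero, whatever the data. ∎

**Example 2 (Limits of FedAvg).** Suppose that gradients are exact, that each $Kp_k\nabla J_k$ is $\delta$-Lipschitz, and that $L<K$. Almost surely, every set of $L$ agents is drawn infinitely often. If $w_i\to w$, the local displacements computed from $w$ therefore sum to zero over every such set, and so each of them vanishes. The local steps strictly decrease $J_k$ unless $\nabla J_k(w)=0$. Hence FedAvg can only converge to points that are stationary for every agent. ∎

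We place the saddle-point at the origin.

**Assumption 1 (Shared Saddle-Point).** The random maps $\widehat{\nabla J}{}_k^e$ are independent over agents, steps and rounds, and independent of the sets $\mathcal N_i$. Their law depends only on $k$. In a fixed neighborhood of the origin,

$$\|Kp_k\widehat{\nabla J}{}_k^e(w)-\widehat H_{k,e}w\|\le\rho\|w\|^2,$$

where the random matrices $\widehat H_{k,e}$ satisfy, for all $x$,

$$\|\widehat H_{k,e}\|\le\delta,\qquad\mathbb E\widehat H_{k,e}=H_k\triangleq Kp_k\nabla^2J_k(0),\qquad\mathbb E\|(\widehat H_{k,e}-H_k)x\|^2\le\sigma^2\|x\|^2.$$

Finally, $\lambda_{\min}(\nabla^2J(0))=-\tau<0$. ∎

Exact gradients correspond to $\sigma=0$. No lower bound on the noise is imposed. From now on, $\chi\triangleq\mu_0\delta^2/\tau$.

## 3. Performance Analysis

### 3.1. A Random Matrix Recursion

Near the origin, (2)–(3) become $w_i=(I+\eta Y_i)w_{i-1}+O(\|w_{i-1}\|^2)$, with the i.i.d. matrices

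$$Y_i=\frac1L\sum_{k\in\mathcal N_i}(\widehat B_k-I),\qquad\widehat B_k=\Big(I-\frac\mu{E_k}\widehat H_{k,E_k}\Big)\cdots\Big(I-\frac\mu{E_k}\widehat H_{k,1}\Big).$$

Since $\|\eta Y_i\|\le\frac32(e^{1/4}-1)<\frac12$, each $I+\eta Y_i$ and its inverse have norm at most $2$. The *escape rate* is the Lyapunov exponent

$$\Lambda\triangleq\lim_{n\to\infty}\frac1n\mathbb E\log\|Z_n\|,\qquad Z_n\triangleq(I+\eta Y_n)\cdots(I+\eta Y_1).\tag{4}$$

The limit also holds almost surely without the expectation. For quadratic costs and exact gradients, $\Lambda<0$ thus implies almost sure convergence to the saddle-point from every initialization. A positive rate gives escape for the nonlinear recursion, by a moment argument of the kind used in [8].

**Lemma 1 (Escape Time).** *If $\Lambda>0$, there is a proper subspace $F$ with the following property. For every $\pi>0$ there is $r>0$ such that, for every $x\notin F$ and all sufficiently small $\alpha>0$, FedAvg started at $\alpha x$ leaves the ball of radius $r$ within $2\log(1/\alpha)/\Lambda$ rounds with probability at least $1-\pi$.*

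*Suppose also that $L<K$ and that the $H_k$ have no nontrivial common invariant subspace. Then, from any initialization, the iterates almost surely do not converge to the origin unless they hit it exactly.*

*Proof.* Appendix A. ∎

Let $B_k\triangleq\mathbb E\widehat B_k=(I-\mu H_k/E_k)^{E_k}$, and define

$$T(\mu)\triangleq\frac1K\sum_{k=1}^K\frac{B_k-I}\mu,\qquad\psi(\mu)\triangleq\lambda_{\max}(T(\mu)).$$

Then $\mathbb EY_i=\mu T(\mu)$, and $T$ is a symmetric matrix polynomial with $T(0)=-\nabla^2J(0)$. The difference $T(\mu)-T(0)$ is the linearized drift. With full participation and exact gradients, the escape rate is

$$\Lambda^{\rm full}\triangleq\log(1+\eta\mu\psi(\mu)).$$

### 3.2. Perturbation Bounds

One matrix controls both the drift and the participation noise.

**Lemma 2 (Drift and Variance).** *Let $V\triangleq\frac1K\sum_kH_k^2$. On $[0,2\mu_0]$ we have $0\preceq T'\preceq V$, and $T'\succeq V/8$ if $E_{\min}\ge2$. Moreover,*

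$$\Sigma\triangleq\mathbb E(Y_i-\mathbb EY_i)^{\mathsf T}(Y_i-\mathbb EY_i)\preceq2\mu^2\Big(\theta V+\frac{\sigma^2}{LE_{\min}}I\Big).\tag{5}$$

*Proof.* Appendix B. ∎

In particular, $\psi$ is nondecreasing on $[0,2\mu_0]$, and

$$\tau\le\psi\le\tau(1+2\chi),\qquad\Lambda^{\rm full}\ge\tfrac34\eta\mu\psi(\mu).\tag{6}$$

The next lemma compares a typical product with its mean. It applies to general i.i.d. matrices, and its constants do not depend on the dimension.

**Lemma 3 (Most Server Step-Sizes).** *Let $Y_i$ be i.i.d. real matrices with $\|Y_i\|\le1/2$, whose mean $\overline Y$ is symmetric with largest eigenvalue $a\ge0$. Define $\Lambda(\eta)$ and $\Sigma$ as in (4) and (5), and let $\kappa>0$ satisfy $\overline Y+2\Sigma\preceq(a+\kappa)I$. Then, for $\eta\in[1/2,3/2]$,*

$$\Lambda(\eta)\le\log(1+\eta a)+\eta\kappa/2.\tag{7}$$

*If $\eta$ is uniform on a subinterval of $[1/2,3/2]$ of length $\ell$, then*

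$$\mathbb E_\eta\exp\Big(\frac{\log(1+\eta a)-\Lambda(\eta)}{6\kappa}\Big)\le\frac3{\sqrt\ell}.\tag{8}$$

*Proof.* Appendix C. ∎

### 3.3. Second-Order Guarantees

**Theorem 1.** *Fix costs that satisfy Assumption 1, and let $E_{\min}\ge2$. Draw $\mu$ uniformly from $[\mu_0/2,\mu_0]$ and, independently, $\eta$ uniformly from a subinterval of $[1/2,3/2]$ of length $\ell$. For an absolute constant $C$ and every $\varepsilon\in(0,1]$,*

$$\Pr\Big\{\Big|\frac{\Lambda}{\Lambda^{\rm full}}-1\Big|>\varepsilon\Big\}\le\frac{C\log(3/\ell)}\varepsilon\Big(\theta\,\Gamma+\frac{\mu_0\sigma^2}{LE_{\min}\tau}\Big),\tag{9}$$

*where*

$$\Gamma\triangleq\min\big\{\log(1+\chi),\;E_{\max}M^2\log(e/\theta)\big\}.$$

*Without the condition $E_{\min}\ge2$, (9) holds with $\Gamma=\chi$.*

*Proof.* Appendix D. ∎

The logarithm arises as follows. By Lemma 2, the participation noise is dominated by the extra drift that results from increasing $\mu$ by a fraction $O(\theta)$. The noise therefore matters only where $\psi$ grows by a constant factor over an interval that short. By (6), this can happen only logarithmically many times.

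For exact gradients, it follows that $L=O(\pi^{-1}\log(3/\ell)\log(2+\chi))$ agents give

$$\Lambda\ge\tfrac12\Lambda^{\rm full}\ge\tfrac3{32}\mu_0\tau$$

with probability at least $1-\pi$. Lemma 1 then gives escape from distance $\alpha$ within $22\log(1/\alpha)/(\mu_0\tau)$ rounds. The step-size can remain of order $1/\delta$, however small $\tau$ is. For fixed $M$ and $E_{\max}$, the second term of $\Gamma$ makes the required $L$ independent of $\tau$ altogether.

The interval for $\eta$ may be arbitrarily close to $1$, at a logarithmic price. When $E_k=2$, $\sigma=0$ and $\eta\ge1$, the server step-size can even be dispensed with. Plain averaging after two local steps of sizes $\frac\mu2(\eta\pm\sqrt{\eta^2-\eta})$ on $Kp_kJ_k$ has the same linearization.

### 3.4. Lower Bounds

In this subsection $p_k=1/K$, gradients are exact, and $J_k(w)=\frac12w^{\mathsf T}H_kw$ with $\|H_k\|\le\delta$. The first result shows that the logarithm and the second local step are both needed.

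**Theorem 2.** *Let $K$ be even and $L<K$, and fix $\delta$, $\mu_0$ and $\tau$.*

*(a) If $E_{\min}\ge2$ and $\chi\ge64$, there are costs satisfying Assumption 1 for which $\Lambda\le27(64/\chi)^{\theta/122}\Lambda^{\rm full}$ throughout $\mathcal B$.*

*(b) If all $E_k=1$ and $\theta\chi>48$, there are costs satisfying Assumption 1 for which $\Lambda<0$ throughout $\mathcal B$.*

*Proof.* Appendix E. ∎

When $K\ge2L$, we have $\theta\ge1/(2L)$, so (a) shows that $\Lambda\ge\Lambda^{\rm full}/2$ requires $L=\Omega(\log\chi)$. Part (b) is the scalar mechanism of [6], included for comparison. The second result shows that the step-sizes must be random.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix any $(\mu,\eta)\in\mathcal B$, any $L$, and any common number $E$ of local steps. For every integer $n\ge CL/(\mu\delta)$, there are $K=n^{40}$ quadratic costs on $\mathbb R^2$ with $\tau\ge\delta n^{-46}$ and $\Lambda<0$.*

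*Proof.* Appendix F. ∎

With step-sizes fixed in advance, escaping all shared saddle-points of curvature $-\tau$ or below therefore requires $L=\Omega(\mu\delta(\delta/\tau)^{1/46})$. We have not optimized the exponents.

## 4. A Worked Example

We return to the benchmark of [1], with scalar layers, a bounded feature $x$ and a label $y$:

$$Q(w_1,w_2;x,y)=\log(1+e^{-yxw_1w_2})+\frac\beta2(w_1^2+w_2^2).$$

At the origin, the sample Hessians have eigenvectors $(1,\pm1)$ and eigenvalues $\beta\mp yx/2$, so the linearized recursion decouples. Along the unstable direction, let the curvatures have mean $-\tau$, variance $s^2$ between agents, and variance $\sigma^2$ within each agent. For $p_k=1/K$, $E_k=E$ and $\eta=1$, expanding $\mathbb E\log(1+Y_i)$ gives the rate

$$\mu\tau+\frac{\mu^2}2\Big[\Big(1-\frac1E-\theta\Big)s^2-\frac{\tau^2}E-\frac{\sigma^2}{LE}\Big]+O(\mu^3\delta^3).$$

With one local step, heterogeneity slows the escape for every $L<K$. With the values $K=100$ and $E=10$ of [1], the coefficient of $s^2$ is $-0.1$ for $L=1$ and about $0.4$ for $L=2$. Theorem 3 shows that this scalar calculation cannot be extrapolated to non-commuting Hessians: no choice of $E$ and $L$ excludes trapping.

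## 5. Conclusion

At shared saddle-points, the drift from two or more local steps compensates for partial participation. With exact gradients and random step-sizes, it lowers the number of agents needed to match the full-participation escape rate from order $\chi$ to order $\log\chi$, and this order is optimal.

The guarantee is local and concerns one saddle-point at a time. It does not assert that $J$ decreases during the escape, and the radius in Lemma 1 depends on the costs and step-sizes. The term in (9) due to local gradient noise remains linear in $1/\tau$. We leave open whether the logarithm is needed merely for $\Lambda>0$, and whether it suffices to randomize $\mu$ alone when $\eta=1$.

## References

[1] S. Vlaski, E. Rizk and A. H. Sayed, "Second-order guarantees in federated learning," arXiv:2012.01474.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

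[3] T. Murata and T. Suzuki, "Escaping saddle points with bias-variance reduced local perturbed SGD for communication efficient nonconvex distributed learning," arXiv:2202.06083.

[4] S. Chen, Z. Li and Y. Chi, "Escaping saddle points in heterogeneous federated learning via distributed SGD with communication compression," arXiv:2310.19059.

[5] J. Qiu, B. Ma, A. Milzarek and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001.

[6] L. Ziyin, B. Li, T. Galanti and M. Ueda, "Type-II saddles and probabilistic stability of stochastic gradient descent," arXiv:2303.13093.

[7] F. Chen, D. Kunin, A. Yamamura and S. Ganguli, "Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks," *NeurIPS*, 2023.

[8] D. Chemnitz and M. Engel, "Characterizing dynamical stability of stochastic gradient descent in overparameterized learning," arXiv:2407.20209.

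[9] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," *AISTATS*, 2021.

[10] X. Zhang, M. Hong, S. Dhople, W. Yin and Y. Liu, "FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data," arXiv:2005.11418.

[11] P. Beneventano, "On the trajectories of SGD without replacement," arXiv:2312.16143.

[12] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.* 58, 1983.

[13] M. Lemm and D. Sutter, "Quantitative lower bounds on the Lyapunov exponent from multivariate matrix inequalities," arXiv:2001.09115.

[14] Y. Kifer, "Perturbations of random matrix products," *Z. Wahrsch. Verw. Gebiete* 61, 1982.

[15] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," arXiv:1910.06378.

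[16] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.* 46, 1983.

[17] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995, Section 5.6.

## A. Proof of Lemma 1

We use two results from [16] on i.i.d. products of bounded matrices with bounded inverses.

1. There is a deterministic, almost surely invariant, proper subspace $F$ on which the exponent is $\Lambda_F<\Lambda$. Every $x\notin F$ satisfies $n^{-1}\log\|Z_nx\|\to\Lambda$ almost surely.
2. The exponent of a block-triangular product is the larger of the exponents of its two diagonal blocks.

Let $\Pi$ project onto $F^\perp$. By the second result, the quotient product $\Pi Z_n$ has exponent $\Lambda$. Its own exceptional subspace is trivial, since otherwise some $x\notin F$ would grow at a rate below $\Lambda$. Hence $n^{-1}\mathbb E\log\|\Pi Z_nu\|\to\Lambda$ for every unit $u\in F^\perp$.

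This convergence is uniform in $u$. Indeed, the quantity is the integral of the continuous function $\phi(u)=\mathbb E\log\|\Pi Z_1u\|$ against the time-averaged law of the direction. Along any sequence of starting points, the limit points of these laws are stationary. By bounded convergence, $\phi$ has integral $\Lambda$ under every stationary law.

Choose $\Lambda'\in(\Lambda/2,\Lambda)$ and $\zeta\in(0,1/2]$ with $\Lambda_F<(1-\zeta)\Lambda'$. Then choose $N$ such that

$$\min_{u\in F^\perp,\ \|u\|=1}\mathbb E\log\|\Pi Z_Nu\|>N\Lambda',\qquad\mathbb E\log\|Z_N|_F\|<(1-\zeta)N\Lambda'.$$

Conditions involving $F$ are omitted if $F=\{0\}$. Observe FedAvg every $N$ rounds, so that a transition reads $w^+=Z_Nw+O(\|w\|^2)$. Write $u=\Pi w$ and $f=w-u$. For $0<r\le b/2\le1$, let

$$\Omega=\{w:0<\|w\|\le r,\ \|w\|^2\le b\|u\|\}.$$

On $\Omega$ we have $u^+=\Pi Z_Nu+O(b\|u\|)$ and $\|f^+\|\le\|Z_N|_F\|\,\|f\|+O(\|u\|)$. Also, $\|\Pi Z_Nu\|\ge2^{-N}\|u\|$.

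Put $G=\|u^+\|/\|u\|$. For a sufficiently small fixed $b$, $\log G$ is bounded and its mean exceeds $N\Lambda'$ by a margin that is uniform on $\Omega$. Expanding in a small $q\in(0,1)$ gives

$$\mathbb EG^{-q}\le e^{-qN\Lambda'},\qquad\mathbb E\big(\|Z_N|_F\|G^{\zeta-1}\big)^q\le1,\qquad\mathbb EG^{q\zeta}\ge e^{q\zeta N\Lambda'}.\tag{10}$$

For small $\alpha$, the point $\alpha x$ lies in $\Omega$. Let $S$ be the number of transitions until exit. The first bound in (10) yields

$$\Pr\{S>j\}\le(r/\|\alpha\Pi x\|)^qe^{-qN\Lambda'j}.\tag{11}$$

For $j=\lfloor2\log(1/\alpha)/(N\Lambda)\rfloor$, this tends to zero with $\alpha$.

It remains to show that the exit is usually through $\|w\|>r$. Let $X=(\|f\|\,\|u\|^{\zeta-1})^q$. The second bound in (10) gives $\mathbb EX^+\le X+O(\|u\|^{q\zeta})$. By the third, $X-C'\|u\|^{q\zeta}$ is a supermartingale up to time $S$, for a constant $C'$ independent of $r$. Hence $\mathbb EX_S\le X_0+O(r^{q\zeta})$, and $X_0\to0$ with $\alpha$.

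An exit with $\|w\|\le r$ has $\|f\|^2>b\|u\|-\|u\|^2\ge b\|u\|/2$, so that $X_S\ge(b/2)^{q/2}$. Markov's inequality, with $r$ small, proves the first claim.

For the second claim, note that $F$ is invariant under $\mathbb E[Y_i\mid\mathcal N_i]$, and hence under $\sum_{k\in\mathcal N}B_k$ for every set $\mathcal N$ of $L$ agents. When $L<K$, each $B_k$ is a linear combination of these sums. Since $H_k$ and $B_k$ have the same eigenspaces, $F$ is invariant under every $H_k$, and so $F=\{0\}$. Now $\Omega$ is a punctured ball, which by (11) is left almost surely from each of its points. The Markov property completes the proof. ∎

## B. Proof of Lemma 2

The contribution of agent $k$ to $T(s)$ is $t(s,H_k)/K$, where, with $E=E_k$,

$$t(s,x)=-x\int_0^1\Big(1-\frac{ysx}E\Big)^{E-1}dy,\qquad\partial_st=x^2\,\frac{E-1}E\int_0^1y\Big(1-\frac{ysx}E\Big)^{E-2}dy.$$

The derivative vanishes for $E=1$. For $E\ge2$ and $|sx|\le1/2$, the last power lies in $[1/2,2]$, so $x^2/8\le\partial_st\le x^2$. This proves the bounds on $T'$. The first formula also gives $(B_k-I)^2\preceq2\mu^2H_k^2$.

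For a unit vector $x$, decompose the variance of $Y_ix$ by conditioning on $\mathcal N_i$. By the formula for sampling without replacement, the conditional mean has variance at most

$$\frac\theta K\sum_k\|(B_k-I)x\|^2\le2\mu^2\theta\,x^{\mathsf T}Vx.$$

Replacing one factor at a time expresses $(\widehat B_k-B_k)x$ as a sum of $E_k$ martingale differences. Each has second moment at most $e^{2\mu\delta}\mu^2\sigma^2/E_k^2$. Since the agents are independent, the conditional variance of $Y_ix$ is at most $2\mu^2\sigma^2/(LE_{\min})$. Adding the two terms gives (5). ∎

## C. Proof of Lemma 3

Replace $\eta$ in $Z_n$ by a complex number $z$ in the disc $|z-1|<1$, where $|z|^2<2\operatorname{Re}z$. Every eigenvalue $y$ of $\overline Y$ lies in $[-1/2,a]$, so

$$|1+za|^2-|1+zy|^2=(a-y)\big(2\operatorname{Re}z+|z|^2(a+y)\big)\ge(a-y)\operatorname{Re}z.$$

Consequently,

$$\begin{aligned}\mathbb E(I+zY_i)^*(I+zY_i)&=(I+z\overline Y)^*(I+z\overline Y)+|z|^2\Sigma\\&\preceq|1+za|^2I+(\operatorname{Re}z)(\overline Y-aI+2\Sigma)\\&\preceq|1+za|^2e^{\kappa\operatorname{Re}z}I,\end{aligned}$$

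where the last step uses $|1+za|\ge1$. By independence, every unit vector $x$ satisfies

$$\mathbb E\|Z_n(z)x\|^2\le|1+za|^{2n}e^{n\kappa\operatorname{Re}z}.\tag{12}$$

Summing over a basis and applying Jensen's inequality gives (7).

Let $v$ be a unit eigenvector of $\overline Y$ for $a$, and define

$$u_n(z)=\log|1+za|+\frac\kappa2\operatorname{Re}z-\frac1n\mathbb E\log|v^{\mathsf T}Z_n(z)v|.$$

This function is superharmonic on the disc, because $v^{\mathsf T}Z_n(z)v$ is a polynomial with bounded coefficients. It is nonnegative by (12). For fixed $n$ and real $z\downarrow0$, we have $v^{\mathsf T}Z_n(z)v=1+z\sum_iv^{\mathsf T}Y_iv+O(z^2)$ uniformly. Therefore $u_n(z)=\kappa z/2+O(z^2)$.

The map $s=1/z-1/2$ sends the disc to the right half-plane. There $U(s)=u_n(z)$ is nonnegative and superharmonic, and $sU(s)\to\kappa/2$ as $s\to+\infty$. The Riesz decomposition [17] gives

$$U(s)=g(s)+\int\log\Big|\frac{s+\bar\xi}{s-\xi}\Big|\,dm(\xi),$$

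with $g\ge0$ harmonic and $m$ a positive measure on the half-plane. By Harnack's inequality, $sg(s)$ is nondecreasing for $s>0$; call its limit $c$. The kernel multiplied by $s$ tends to $2\operatorname{Re}\xi$, so Fatou's lemma gives

$$c+\int2\operatorname{Re}\xi\,dm(\xi)\le\kappa/2.$$

For real $s>0$, the kernel does not decrease when $\xi$ is replaced by $x=\operatorname{Re}\xi$. Using $s+x\le|s-x|+2x$, we conclude that $2U(s)/\kappa$ is bounded by a mixture, of total weight at most one, of the functions

$$\frac1s\qquad\text{and}\qquad k_x(s)=\frac1{2x}\log\Big(1+\frac{2x}{|s-x|}\Big),\quad x>0.$$

Now put $s=1/\eta-1/2\ge1/6$. Then $1/s\le6$, and $k_x(s)\le1/|s-x|\le12$ for $x\le1/12$.

For $x>1/12$, let $\eta_x=1/(x+1/2)<2$, so that $|s-x|\ge|\eta-\eta_x|/3$. Since $y^{-1}\log(1+yt)$ decreases in $y$ for $t>0$,

$$e^{k_x(s)/12}\le\Big(1+\frac1{6|s-x|}\Big)^{1/2}\le1+(2|\eta-\eta_x|)^{-1/2}.$$

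The mean of the right side is at most $1+2/\sqrt\ell$. Hence every function $k$ in the mixture satisfies $\mathbb E_\eta e^{k/12}\le3/\sqrt\ell$. By convexity, $\mathbb E_\eta e^{u_n(\eta)/(6\kappa)}\le3/\sqrt\ell$.

Finally, $|v^{\mathsf T}Z_nv|\le\|Z_n\|$ gives $\liminf_nu_n(\eta)\ge\log(1+\eta a)-\Lambda(\eta)$. Fatou's lemma yields (8). ∎

## D. Proof of Theorem 1

**Averaging over $\eta$.** Fix $\mu$. Apply Lemma 3 with $a=\mu\psi(\mu)$ and $\kappa=\lambda_{\max}(\overline Y+2\Sigma)-a$, passing to the limit if $\kappa=0$. By (6), $\Lambda^{\rm full}\ge a/3$. Therefore

$$\Pr\nolimits_\eta\{\Lambda<(1-\varepsilon)\Lambda^{\rm full}\}\overset{(a)}\le\min\big\{1,3\ell^{-1/2}e^{-\varepsilon a/(18\kappa)}\big\}\overset{(b)}\le\frac{18\log(3/\ell)}\varepsilon\frac\kappa a,$$

where (a) is Markov's inequality applied to (8), and (b) uses $\min\{1,Ne^{-y}\}\le(\log N)/y$ for $N\ge e$. By (7), the opposite deviation is possible only if $\kappa/a>4\varepsilon/9$. The failure probability given $\mu$ is thus at most

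$$21\,\varepsilon^{-1}\log(3/\ell)\min\{1,\kappa/a\}.$$

By (5) and (6),

$$\frac\kappa a\le R(\mu)-1+\frac{4\mu_0\sigma^2}{LE_{\min}\tau},\qquad R(\mu)\triangleq\frac{\lambda_{\max}(T(\mu)+4\theta\mu_0V)}{\psi(\mu)}.$$

It remains to show that $\mathbb E_\mu\min\{1,R-1\}=O(\theta\Gamma)$. We always have $0\le R-1\le4\theta\chi$. This proves the last claim of the theorem, and it settles the cases $\theta=0$ and $\theta>1/32$.

**Averaging over $\mu$.** Let $0<\theta\le1/32$ and $h=32\theta\mu_0\le\mu_0$. Lemma 2 gives

$$T(\mu)+4\theta\mu_0V\preceq T(\mu+h).$$

Hence $\min\{1,R-1\}\le2(1-1/R)\le2D$, where $D(\mu)\triangleq1-\psi(\mu)/\psi(\mu+h)$. Using $1-1/y\le\log y$ and (6),

$$\begin{aligned}\mathbb E_\mu D&\le\frac2{\mu_0}\int_{\mu_0/2}^{\mu_0}\log\frac{\psi(\mu+h)}{\psi(\mu)}\,d\mu\\&=\frac2{\mu_0}\int_0^h\log\frac{\psi(\mu_0+y)}{\psi(\mu_0/2+y)}\,dy\le64\,\theta\log(1+2\chi).\end{aligned}$$

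This proves (9) with the first term of $\Gamma$.

**The bound without $\tau$.** Suppose $\psi$ is differentiable at $\mu+h$, and let $v$ be a top unit eigenvector of $T(\mu+h)$. By Lemma 2,

$$\psi(\mu+h)-\psi(\mu)\le h\,v^{\mathsf T}Vv\le8h\,v^{\mathsf T}T'(\mu+h)v=8h\,\psi'(\mu+h).$$

So $D(\mu)\le8h\,(\psi'/\psi)(\mu+h)$ almost everywhere.

We use the classical fact that, for a nonzero real polynomial $P$ of degree at most $d$, the set $\{s\in\mathbb R:|P'(s)/P(s)|>y\}$ has measure $O(d/y)$ [18].

By Rellich's theorem, the eigenvalues $t_1,\dots,t_M$ of $T$ can be labeled as real-analytic functions. Let $Q_j$ be the product of the $j$ largest $|t_i|$, with $Q_0=1$, and consider only those $j$ for which $Q_j\not\equiv0$. The function

$$P_{j,m}=\sum_{|\mathcal I|=j}\ \prod_{i\in\mathcal I}t_i^{2m}=\operatorname{tr}\big[(\wedge^jT)^{2m}\big]$$

is a polynomial of degree at most $2mjE_{\max}$. Outside a discrete set, its largest terms are nonzero and agree identically. There, $P_{j,m}'/(2mP_{j,m})\to Q_j'/Q_j$ as $m\to\infty$. By Fatou's lemma, $\{|Q_j'/Q_j|>y\}$ has measure $O(jE_{\max}/y)$.

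Near almost every point of $[0,2\mu_0]$, we have $\psi=Q_j/Q_{j-1}$ for some $j$. Summing over $j$ shows that $\{\psi'/\psi>y\}$ has measure $O(E_{\max}M^2/y)$. Thus $\Pr_\mu\{D>y\}=O(E_{\max}M^2\theta/y)$. Since $D\le1$,

$$\mathbb E_\mu D\le\theta+\int_\theta^1\Pr\nolimits_\mu\{D>y\}\,dy=O\big(\theta E_{\max}M^2\log(e/\theta)\big).\qquad\blacksquare$$

## E. Proof of Theorem 2

Both constructions are diagonal, so $\Lambda$ is the largest of the coordinate rates. We have $\log(1+x)\le x-x^2/3$ for $|x|\le1/2$. A coordinate with scalar multiplier $1+\eta Y$ therefore has rate at most

$$\eta\,\mathbb EY-\tfrac13\eta^2\operatorname{Var}Y.\tag{13}$$

We also use that $\eta\mu\ge\mu_0/4$ on $\mathcal B$.

**(b)** In the first coordinate, give half of the agents curvature $-\tau+\delta/2$ and the others $-\tau-\delta/2$. Then $\mathbb EY=\mu\tau$ and $\operatorname{Var}Y=\theta\mu^2\delta^2/4$. So (13) is at most $\eta\mu(\tau-\theta\mu_0\delta^2/48)<0$. In a second coordinate, give every agent curvature $\delta$.

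**(a)** Set $h=\theta\mu_0/120$ and $n=\lceil120/\theta\rceil$, and define $R\ge1$ by $R^{2n+2}=\chi/64$. For $j=0,\dots,n$, let

$$m_j=\mu_0/4+jh\le2\mu_0,\qquad s_j=\tfrac\delta4R^{j-n}.$$

In coordinate $j$, give half of the agents curvature $-s_j$ and the others $b_js_j$, with $b_j\in[1,2]$. Write $T_j$ and $V_j$ for the corresponding entries of $T$ and $V$, so that $s_j^2\le V_j\le\frac52s_j^2$.

By Lemma 2, $T_j(m_j)>0$ when $b_j=1$, while $T_j(m_j)\le-s_j/2+\frac52m_js_j^2<0$ when $b_j=2$. Choose $b_j$ such that $T_j(m_j)=0$. Add a last coordinate in which every agent has curvature $-\tau$. The other mean curvatures are nonnegative, so Assumption 1 holds.

In coordinate $j$, we have $B_k-1\ge\mu s_j$ for half of the agents and $B_k-1\le0$ for the others. Hence $\operatorname{Var}Y\ge\theta\mu^2s_j^2/4\ge\theta\mu^2V_j/10$. By (13) and Lemma 2, the rate is at most

$$\eta\mu\big(T_j(\mu)-hV_j\big)\le\eta\mu\,T_j(\mu-h).$$

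If the right side is positive, then $\mu>m_j+h$. Since $m_n>\mu_0$, this forces $j<n$, and Lemma 2 gives

$$T_j(\mu-h)\le\tfrac52s_j^2(\mu-m_{j+1})\le20R^{-2}T_{j+1}(\mu)\le20R^{-2}\psi(\mu).$$

The last coordinate has rate at most $2\eta\mu\tau$. This is at most $16R^{-2}\eta\mu\psi(\mu)$, because $\psi(\mu)\ge T_0(\mu)\ge\mu_0s_0^2/32=\tau R^2/8$.

Thus $\Lambda\le20R^{-2}\eta\mu\psi(\mu)\le27R^{-2}\Lambda^{\rm full}$ by (6). The claim follows from $n+1\le122/\theta$. ∎

## F. Proof of Theorem 3

All implied constants below are absolute. Taking $C$ large makes $n$ large and ensures $L\le n$.

**The agents.** Let $m=\lceil12n\log n\rceil$, $t=e^{-m/(2n)}$ and $\epsilon=t/(1-t)$, so that $\epsilon\sim n^{-6}$. Define

$$D_\pm=\begin{pmatrix}1&0\\0&e^{\pm1/n}\end{pmatrix},\qquad P_\pm=I+\epsilon\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}=(1+\epsilon)\begin{pmatrix}1&\pm t\\\pm t&1\end{pmatrix}.$$

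For each of these four matrices $A$, an agent of type $A$ has Hessian

$$H_A=\frac E\mu\Big(I-\big(I+\tfrac L\eta(A-I)\big)^{1/E}\Big),$$

whose norm is at most $8L/(n\mu)\le\delta$. Take $8n$ agents of each type $P_\pm$ and $(n^8-1)(8n\mp1)$ agents of type $D_\pm$. Call these $16n^9$ agents active, and give the remaining $n^{40}-16n^9$ agents zero cost.

The $(1,1)$ entry of $H_A$ is zero for $D_\pm$, and at most $-\epsilon/(2\mu)\le-\delta n^{-6}$ for $P_\pm$. Hence $\tau\ge\delta n^{-46}$.

A round with no active agent applies $I$. A *single* round, with exactly one active agent, applies that agent's matrix $A$. Call all other rounds *crowded*. The ratio of the probabilities of crowded and single rounds is $\omega=O(Ln^9/K)=O(n^{-30})$.

Cut time into i.i.d. blocks, each ending with its third single round of type $P_\pm$. The blocks have finite mean length. By submultiplicativity and the law of large numbers, it suffices to show that the logarithm of the norm of a block has negative mean.

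**A block without crowded rounds.** Deleting the crowded rounds leaves

$$\Xi=P_3\Delta_2P_2\Delta_1P_1\Delta_0,\qquad\Delta_j=\operatorname{diag}(1,e^{S_j/n}).$$

All six factors are independent, and each $P_j$ is uniform on $\{P_+,P_-\}$. Each $S_j$ is distributed as $S=W_N$. Here $W$ is a $\pm1$ random walk with drift $-g$, where $g=1/(8n)$, and $N$ is independent with $\Pr\{N=j\}=r(1-r)^j$, where $r=n^{-8}$.

Let $\varrho=(1-g)/(1+g)=e^{-1/(4n)+O(n^{-3})}$. Reflecting paths gives $\Pr\{S=k\}=\varrho^k\Pr\{S=-k\}$. We need three estimates.

1. The walk visits each negative site $1/g$ times on average. So $\Pr\{S=k\}\le r\varrho^k/g$ for $k\ge1$, and $\mathbb ES^+=O(n^{-5})$.
2. The first visit to $-m$ occurs at mean time $m/g$. So $\Pr\{S=-m\}\ge r(1-rm/g)\ge r/2$. Since $\varrho^m\sim n^{-3}$, we get $\Pr\{S=m\}\ge n^{-11}/4$.
3. By Chebyshev's inequality on $\{N\ge1/r\}$, we have $\Pr\{S\le-g/(2r)\}\ge(1-r)^{1/r}(1-4r/g^2)\ge1/4$.

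Let $\mathcal R$ be the event that $S_1=m$, $P_1\ne P_2$ and $S_0,S_2\le-g/(2r)$. Then $\Pr\{\mathcal R\}\ge n^{-11}/128$. On $\mathcal R$, the $(1,1)$ entry of $\Delta_2P_2\Delta_1P_1\Delta_0$ is

$$(1+\epsilon)^2(1-t^2e^{m/n})=0.$$

Each other entry contains a factor $e^{S_0/n}$ or $e^{S_2/n}$, and is therefore $O(n^{12}e^{-n^6/16})$. So $\log\|\Xi\|\le-n^6/32$ on $\mathcal R$.

On every outcome, $\log\|\Xi\|\le6\epsilon+\sum_jS_j^+/n$. This bound is nonnegative and has mean $O(n^{-6})$. Hence

$$\mathbb E\log\|\Xi\|\le-n^{-5}/4096+O(n^{-6}).\tag{14}$$

**Restoring the crowded rounds.** Suppose the block contains $N_s$ single and $N_c$ crowded rounds. Then $\mathbb EN_s^2=O(n^{16})$ and $\mathbb E[N_c\mid N_s]=\omega N_s$. Every round matrix and its inverse have norm at most $2$. Restoring the crowded rounds thus changes the logarithm of the norm by at most

$$(2N_s+N_c)\mathbf 1_{\{N_c\ge1\}}\le3N_sN_c,$$

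which has mean $O(n^{-14})$. Together with (14), this gives a negative mean for large $n$, and therefore $\Lambda<0$. ∎
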